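# The non-monotone slack as a trust region radius: optimal acceleration for smooth invex functions with a regular kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotone reference value of Gu and Mo obeys the same law as the energy of a heavy ball. We use this to build a method in which the slack between the reference value and the current function value sets a trust region radius for the inertial part of the step. Let $f$ have an $L$-Lipschitz gradient. Suppose that on a level set some vector field $X$, unknown to the method, satisfies $X^T\nabla f\ge f-\inf f$ and equals an $\ell$-Lipschitz field minus a subgradient of a convex function, with $\ell\ge1$. With suitable averaging weights, the error is $O(\ell LR^2/k^2)$ if $\|X\|\le R$. It halves every $O(\sqrt{\ell\kappa})$ iterations if $L\|X\|^2\le\kappa(f-\inf f)$ and $\kappa\ge\ell$. An iteration uses at most two gradients and logarithmically many function values. For $\ell$ above an absolute constant and small tolerances, both gradient counts have optimal order among deterministic methods in high dimension. The results give acceleration for convex functions composed with a regular nonlinear map, and under the aiming condition with an arbitrary set of minimizers. The method needs $L$. The other constants may be unknown at the cost of a logarithmic factor.

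**Keywords:** unconstrained optimization, non-monotone technique, self-adaptive radius, acceleration, invexity.

## 1. INTRODUCTION

Our subject is the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ has a finite infimum $f^*$ and an $L$-Lipschitz gradient. We write $f_k=f(x_k)$ and $\delta_0=f_0-f^*$.

Two devices are widely used to speed up trust region methods. One computes the radius from the data of the iteration [2]. The other, due to Grippo et al. [3], measures the actual reduction from a reference value that may exceed $f_k$. Zhang and Hager [4] took an average of past function values as the reference, and Gu and Mo [5] simplified it to
$$D_k=\eta_kD_{k-1}+(1-\eta_k)f_k.\tag{1.2}$$
The paper [1] combines (1.2) with a radius computed from the previous step, and proves $\liminf\|\nabla f(x_k)\|=0$.

That theorem does not say whether the stored information makes the method faster. The general complexity bounds for non-monotone line searches [6] do not improve on the monotone ones. Non-monotone tests have been used to safeguard momentum steps [7, 8], and the accelerated trust region methods of [9] require convexity and Hessians.

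We start from an observation about (1.2). Along Polyak's heavy ball [10], $\ddot x+\beta\dot x+\nabla f(x)=0$, the energy $D=f+\frac12\|\dot x\|^2$ satisfies
$$\dot D=-2\beta(D-f).$$
This is the continuous form of (1.2). So the slack $D-f$ is a kinetic energy, and its square root is a natural radius.

We show that this radius gives acceleration well beyond convex functions. Assume that, on a level set,
$$X(x)^T\nabla f(x)\ge f(x)-f^*\tag{1.3}$$
for some vector field $X$. This is Hanson's invexity [11] with respect to the optimal value, and $X$ is called the kernel. We require $X$ to be an $\ell$-Lipschitz field minus a subgradient of a convex function, so it may be discontinuous. The numbers of gradients sufficient for $f-f^*\le\varepsilon$ have the following orders.

| Size of the kernel | Gradient method | Algorithm 2.1 |
|---|---|---|
| $\Vert X\Vert\le R$ | $LR^2/\varepsilon$ | $\sqrt{\ell LR^2/\varepsilon}$ |
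| $L\Vert X\Vert^2\le\kappa(f-f^*)$, $\kappa\ge\ell$ | $\kappa\log(\delta_0/\varepsilon)$ | $\sqrt{\ell\kappa}\,\log(\delta_0/\varepsilon)$ |

We also prove matching lower bounds for deterministic methods in high dimension, when $\ell$ exceeds an absolute constant and $\varepsilon$ is small. The regularity of the kernel therefore determines how much acceleration is possible. For bounded $\ell$ we obtain Nesterov's orders [12]. For $\ell=\kappa$ there is no gain, in agreement with the lower bound of Yue, Fang and Lin [13] under the Polyak–Łojasiewicz inequality.

The closest earlier results concern three special kernels.

* **Quasar-convex functions** have $X=(x-x^*)/\gamma$ for one fixed minimizer $x^*$. They were accelerated by Hinder, Sidford and Sohoni [14]; see also [15]. On this subclass their bounds are better than ours by a factor $\gamma^{-1/2}$, and use the initial distance in place of the size of a level set.
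* **The aiming condition** of Liu et al. [16] replaces $x^*$ by a minimizer nearest to $x$. Under a strong form of it, Gupta and Wojtowytsch [17] proved acceleration in continuous time, but their discrete result assumes an affine projection onto the minimizers. Kassing and Weissmann [18] obtained a local asymptotic result. Corollary 3.8 places no restriction on the shape of the set of minimizers.
* **Hidden convexity** means that $f$ is a convex function of an unknown nonlinear map. Unaccelerated bounds for gradient methods are given in [19], and a second-order method is analysed in [20]. Corollary 3.9 gives the rate $O(1/k^2)$ with first-order information, when the map has a Lipschitz and uniformly surjective Jacobian.

To our knowledge, neither corollary was known.

Section 2 states the algorithm, and Section 3 proves its convergence and rates. Section 4 contains the lower bound, and Section 5 concludes.

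## 2. ALGORITHM

Besides $x_k$ and the reference value, the method stores an inertial vector $w_k$. The number $m_k\ge40$ is the memory of the average (1.2). We have not optimized the numerical constants.

**Algorithm 2.1**

**Step 1.** Choose $x_0$ and memories $m_k\ge40$. Put $D_{-1}=f_0$, $w_0=0$ and $k=0$.

**Step 2.** Put $t=1$.

**Step 3.** Compute $y_k=x_k+tw_k$ and $g_k=\nabla f(y_k)$. If $g_k=0$, return $y_k$. Otherwise put
$$d_k=tw_k-\frac{g_k}{2L},\qquad p_k=w_k-\frac{g_k}{2L},\qquad \eta_k=1-\frac{1+t}{m_k}.$$
Compute $D_k$ from (1.2), and
$$r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}=\frac{D_k-f(x_k+d_k)}{L\|p_k\|^2+\|g_k\|^2/(16L)}.\tag{2.1}$$

**Step 4.** If $r_k<1-20/m_k$, obtain a new $t$ from Procedure 2.2 and repeat Step 3.

**Step 5.** Put $t_k=t$, $x_{k+1}=x_k+d_k$ and
$$\Delta_{k+1}=\sqrt{(D_k-f_{k+1})/L}.\tag{2.2}$$

**Step 6.** Let $w_{k+1}$ solve
$$\min_w\ g_k^Tw+L\|w-w_k\|^2\quad\text{s.t.}\quad\|w\|\le\Delta_{k+1}.\tag{2.3}$$
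Increase $k$ by one and return to Step 2.

**Procedure 2.2.** Define
$$u(t)=f(x_k+tw_k)-f_k+(t-1)\frac{L\|w_k\|^2}{m_k},\qquad \psi(t)=e^{-t}u(t).$$
Find the least integer $j\ge0$ with $\psi(j+1)\ge\psi(j)$, and put $[t_-,t_+]=[j,j+1]$. While $t_+-t_->1/(3m_k)$, evaluate $\psi$ at the midpoint. If this value is at least $\psi(t_-)$, move $t_+$ to the midpoint, and otherwise move $t_-$ there. Return $t=t_-$.

**Remark.** The solution of (2.3) is the projection of $p_k$ onto a ball. Unlike a classical radius, (2.2) bounds the inertial vector and not the whole step. If $t_k=1$ and the constraint is inactive, then $w_{k+1}=d_k$, which gives Nesterov's iteration with momentum coefficient one. The momentum is scaled down only through the radius.

The search along the momentum follows an idea of [14]. The weight $e^{-t}$ is a deterministic counterpart of the exponential waiting times used in [15].

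## 3. GLOBAL CONVERGENCE

Let $\Omega=\{x:f(x)-f^*\le2\delta_0\}$. We use the following assumptions.

**(H1)** $f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**(H2)** There are $\ell\ge1$, an $\ell$-Lipschitz map $Y:\mathbb R^n\to\mathbb R^n$, a convex function $\Psi:\mathbb R^n\to\mathbb R$, and subgradients $\xi(x)\in\partial\Psi(x)$, such that $X=Y-\xi$ satisfies (1.3) on $\Omega$.

**(H3)** $\|X\|\le R$ on $\Omega$.

**(H4)** $L\|X\|^2\le\kappa(f-f^*)$ on $\Omega$, where $\kappa\ge\ell$.

Assumption (H1) is in force throughout. It implies $\|\nabla f\|^2\le2L(f-f^*)$. Put
$$K_k=L\|w_k\|^2,\qquad S_k=D_{k-1}-f_k,\qquad E_k=D_{k-1}-f^*.$$
Thus $E_k=f_k-f^*+S_k$ and $E_0=\delta_0$.

**Lemma 3.1.** Suppose that $K_k\le S_k$. Then iteration $k$ has at most one rejection, and none if $f$ is convex. It uses $O(\log m_k)$ function values, and $0<\eta_k<1$. Moreover, $f-f^*\le2E_k$ at $x_k-w_k$ and at each trial point $y_k$.

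**Proof.** We drop the index from $w,g,p,K,m,\eta$ and $\mathrm{Pred}$. Let $\phi(t)=f(x_k+tw)$. Then $\phi'$ is $K$-Lipschitz, and $\phi'(t)=g^Tw$ at a trial value $t$. We have
$$f(x_k+d_k)\le\phi(t)-\frac{3\|g\|^2}{8L},\qquad L\|p\|^2=K-\phi'(t)+\frac{\|g\|^2}{4L}.\tag{3.1}$$
Also $\|w\|^2\le5\|p\|^2+\frac54\|g/(2L)\|^2$, which says $K\le5\,\mathrm{Pred}$.

Suppose that $\eta\ge0$ and
$$\phi(t)-\phi(0)-\phi'(t)+(t-3)\frac Km\le\frac{\|g\|^2}{16L}.\tag{3.2}$$
Then (3.1) and $K\le S_k$ give
$$f(x_k+d_k)+\mathrm{Pred}\le f_k+\eta K+\frac{4K}m\le D_k+\frac{20}m\,\mathrm{Pred},$$
so the trial is accepted. Inequality (3.2) holds at $t=1$ if $f$ is convex or $w=0$.

Now let $w\ne0$ and consider Procedure 2.2. Note that $\psi(0)=-K/m$. If $\psi(0)>\dots>\psi(i+1)$ with $i\ge1$, then
$$u(i-1)<0,\qquad u(i)<-e^iK/m,\qquad u(i+1)<e\,u(i).$$
Hence
$$-K\le u(i+1)-2u(i)+u(i-1)<-(e-2)e^iK/m,$$
so $e^i<m/(e-2)$. Therefore $j$ exists, and the returned value satisfies $t<\ln m+3$. This proves the bounds on $\eta$ and on the number of function values.

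Bisection preserves $\psi(t_+)\ge\psi(t_-)$. By the mean value theorem, the final interval contains a point $t^*$ with $u(t^*)\le u'(t^*)$. Let $h\le1/(3m)$ be its length. Since $|\phi'(t)|\le K+\|g\|^2/(4L)$, we obtain
$$u(t)-u'(t)\le h\Big(|\phi'(t)|+Kh+\frac Km\Big)+Kh\le\frac Km+\frac{\|g\|^2}{16L}.$$
This is (3.2), so the second trial is accepted.

Bisection never increases $\psi(t_-)$. Thus the second trial has $u(t)<0$, and $f(y_k)\le f_k+K\le D_{k-1}$. Finally, with $\delta=f_k-f^*$,
$$f(x_k\pm w)-f^*\le\delta+\sqrt{2\delta K}+K/2\le2\delta+K\le2E_k.\qquad\square$$

If the algorithm stops, it returns a stationary point, which is a global minimizer under (H2). From now on we consider runs that do not stop.

**Lemma 3.2.** For all $k$ we have $K_k\le S_k$, $f_{k+1}\le f(y_k)$, and
$$E_k-E_{k+1}=\frac{(1+t_k)S_k}{m_k},\tag{3.3}$$
$$\|g_k\|^2\le32LS_{k+1},\qquad \|g_k\|\|p_k\|\le4S_{k+1},\qquad \|p_k-w_{k+1}\|\le\frac{20}{m_k}\Delta_{k+1}.\tag{3.4}$$
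In particular, $\sum_k\|g_k\|^2/m_{k+1}\le32L\delta_0$, so $g_k\to0$ if the memories are bounded.

**Proof.** We have $K_0=S_0=0$, and (2.2)–(2.3) give $K_{k+1}\le S_{k+1}$. So Lemma 3.1 applies at every iteration. The inequality $f_{k+1}\le f(y_k)$ follows from (3.1), and (3.3) is a restatement of (1.2).

Acceptance gives
$$S_{k+1}\ge(1-20/m_k)\mathrm{Pred}_k\ge\tfrac12\mathrm{Pred}_k.$$
The first two bounds in (3.4) follow, since $\mathrm{Pred}_k\ge\frac12\|g_k\|\|p_k\|$. The third follows from
$$\|p_k\|\le(1-20/m_k)^{-1/2}\Delta_{k+1}\le(1+20/m_k)\Delta_{k+1}.$$
Summing (3.3) proves the last assertion. $\square$

The rates rest on a discrete form of the classical virial identity, which differentiates $X(x)^T\dot x$ along a trajectory. The product $X(x_k)^Tw_k$ is unsuitable here, because $X$ may jump during a gradient step. We replace its convex part by a backward difference:
$$W(x,w)=Y(x)^Tw-\Psi(x)+\Psi(x-w).$$
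A gradient step changes $x$ and $w$ by the same vector, so it leaves $x-w$ fixed.

**Lemma 3.3.** Under (H2), the following hold.

1. If $x\in\Omega$, then $W(x,w)\ge X(x)^Tw$. If $x-w\in\Omega$, then $W(x,w)\le X(x-w)^Tw+\ell\|w\|^2$.
2. If $t\ge0$, then $W(x+tw,w)\le W(x,w)+\ell t\|w\|^2$.
3. If $y\in\Omega$, then $W(y-v,w-v)\le W(y,w)-X(y)^Tv+\ell\|v\|\|w-v\|$ for every $v$.
4. If $x\in\Omega$ and $0\le\beta\le1$, then $W(x,\beta w)\le W(x,w)+(1-\beta)\|w\|\|X(x)\|$.

**Proof.** Part 1 follows from the Lipschitz property of $Y$ and
$$\xi(x-w)^Tw\le\Psi(x)-\Psi(x-w)\le\xi(x)^Tw.$$
For part 2, convexity makes $\Psi(x+tw)-\Psi(x+(t-1)w)$ nondecreasing in $t$, while $Y(x+tw)^Tw\le Y(x)^Tw+\ell t\|w\|^2$.

In part 3, the term $\Psi(y-w)$ occurs on both sides. It remains to add the inequalities
$$-\Psi(y-v)\le-\Psi(y)+\xi(y)^Tv,$$
$$Y(y-v)^T(w-v)\le Y(y)^T(w-v)+\ell\|v\|\|w-v\|.$$
For part 4, the function $W(x,\cdot)$ is convex and vanishes at zero. Thus $W(x,\beta w)\le W(x,w)-(1-\beta)W(x,w)$, and part 1 applies. $\square$

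**Lemma 3.4.** Assume (H2). Let $m_k=m$ for $j\le k<j+N$, where $N\ge m$. If $\|X\|\le\bar R$ on $\{f-f^*\le2E_j\}$, then
$$E_{j+N}\le\frac{5\ell m}{N}E_j+44\bar R\sqrt{\frac{LE_j}{mN}}.\tag{3.5}$$

**Proof.** By Lemmas 3.1 and 3.2, every point at which we evaluate $X$ lies in the stated set, which is contained in $\Omega$. Put $Z_k=2LW(x_k,w_k)$. An iteration consists of three moves:
$$(x_k,w_k)\to(y_k,w_k)\to(x_{k+1},p_k)\to(x_{k+1},w_{k+1}).$$
Apply parts 2, 3 and 4 of Lemma 3.3 to them in turn, with $v=g_k/(2L)$. This gives
$$X(y_k)^Tg_k\le Z_k-Z_{k+1}+2\ell t_kK_k+\ell\|g_k\|\|p_k\|+2L\bar R\|p_k-w_{k+1}\|.$$
By (1.3), the left side is at least $f_{k+1}-f^*=E_{k+1}-S_{k+1}$. Using (3.4) and $\ell\ge1$, we obtain
$$E_{k+1}\le Z_k-Z_{k+1}+2\ell t_kS_k+5\ell S_{k+1}+\frac{40\bar R}{m}\sqrt{LS_{k+1}}.\tag{3.6}$$

Part 1 of Lemma 3.3 gives
$$Z_j-Z_{j+N}\le2\ell S_j+4\bar R\sqrt{LE_j}.$$
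By (3.3) and $S_{j+N}\le E_{j+N}$,
$$\sum_{k=j}^{j+N-1}(1+t_k)S_k+S_{j+N}\le mE_j.$$
Sum (3.6), using the monotonicity of $E_k$ and the Cauchy–Schwarz inequality:
$$NE_{j+N}\le5\ell mE_j+4\bar R\sqrt{LE_j}+40\bar R\sqrt{LNE_j/m}.$$
Since $N\ge m$, (3.5) follows. $\square$

**Theorem 3.5.** Assume (H1), (H2) and (H4), and let $m_k=m\ge40$ be constant. Then
$$f_k-f^*\le2^{-\lfloor k/N\rfloor}\delta_0,\qquad N=\big\lceil\max\{20\ell m,\ 64000\,\kappa/m\}\big\rceil.$$
If $40\sqrt{\kappa/\ell}\le m\le80\sqrt{\kappa/\ell}$, then $N\le\lceil1600\sqrt{\ell\kappa}\,\rceil$.

**Proof.** Take $\bar R^2=2\kappa E_j/L$ in (3.5). Each term on the right is at most $E_j/4$. Thus $E_{j+N}\le E_j/2$ for every $j$, and $f_k-f^*\le E_k$. $\square$

The bound $N$ falls in inverse proportion to the memory until $m$ reaches the order $\sqrt{\kappa/\ell}$.

**Theorem 3.6.** Assume (H1), (H2) and (H3). In stage $i=0,1,\dots$, use the memory $40\cdot2^i$ for $N_i=40\lceil80\ell\rceil2^i$ iterations. Then, for an absolute constant $C$,
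$$f_k-f^*\le C\,\frac{\ell LR^2}{k^2}\qquad(k\ge1).$$

**Proof.** By (1.3), $\delta_0\le R\sqrt{2L\delta_0}$, so $S_k\le E_k\le2LR^2$. For $k\ge1$, (1.3) and Lemma 3.2 give
$$(f_k-f^*)^2\le R^2\|g_{k-1}\|^2\le32LR^2S_k.$$
Hence $E_k^2\le2(f_k-f^*)^2+2S_k^2\le68LR^2S_k$.

In stage 0, (3.3) therefore yields $1/E_{k+1}\ge1/E_k+1/(2720LR^2)$ for $k\ge1$. It follows that
$$E_k\le2720LR^2/k\qquad(1\le k\le N_0).$$
Since $N_0\le3240\ell$, the theorem holds for these $k$.

Let $e_i$ be the value of $E_k$ at the start of stage $i$. Since $N_0\ge3200\ell$, we have $e_1\le LR^2/\ell$. By (3.5) and the inequality $st\le s^2/16+4t^2$,
$$e_{i+1}\le\frac{e_i}{16}+44R\sqrt{\frac{Le_i}{128000\,\ell\,4^i}}\le\frac{e_i}8+\frac{LR^2}{16\,\ell\,4^i}.$$
Induction gives $e_i\le4^{1-i}LR^2/\ell$ for $i\ge1$. An index $k$ in stage $i$ satisfies $k\le6480\,\ell\,2^i$ and $E_k\le e_i$. This proves the theorem. $\square$

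A single schedule gives both results up to a logarithm.

**Theorem 3.7.** Assume (H1) and (H2). In round $r=0,1,\dots$, use the memories $40,80,\dots,40\cdot2^r$ in this order, each for $2^r$ iterations. Then $f_k-f^*\le\varepsilon$ after $O(T\log(2T))$ iterations, where

* $T=\sqrt{\ell LR^2/\varepsilon}$, if (H3) holds and $\varepsilon\le LR^2/\ell$;
* $T=\sqrt{\ell\kappa}\,\log_2(\delta_0/\varepsilon)$, if (H4) holds and $\varepsilon\le\delta_0/2$.

**Proof.** The two preceding proofs apply from any starting iteration, and additional iterations never increase $E_k$. Take the first round with $2^r\ge C'T$, where $C'$ is a large absolute constant.

Under (H3), this round contains, in order and with at least their prescribed lengths, all the stages needed to reach $e_i\le\varepsilon$. Under (H4), it contains a memory in the range of Theorem 3.5, used long enough for $\lceil\log_2(\delta_0/\varepsilon)\rceil$ halvings. The rounds up to $r$ take at most $(r+1)2^{r+1}$ iterations. $\square$

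We now give two applications. In each, the memories are those of Theorem 3.6 for the sublinear bound, and $m=40\sqrt{\kappa/\ell}$ for the linear bound.

**Corollary 3.8 (aiming condition).** Assume (H1), and let the set $\mathcal S$ of minimizers be nonempty. Suppose that for some $\gamma\in(0,1]$, every $x\in\Omega$ has a nearest point $\bar x\in\mathcal S$ with
$$\nabla f(x)^T(x-\bar x)\ge\gamma(f(x)-f^*).$$

1. If $\operatorname{dist}(x,\mathcal S)\le\rho$ on $\Omega$, then $f_k-f^*=O(L\rho^2/(\gamma^3k^2))$.
2. If $f-f^*\ge\frac\alpha2\operatorname{dist}(\cdot,\mathcal S)^2$ on $\Omega$, with $0<\alpha\le L$, then $O(\gamma^{-3/2}\sqrt{L/\alpha}\,\log(\delta_0/\varepsilon))$ iterations suffice for any $\varepsilon\le\delta_0/2$.

**Proof.** Put $Y(x)=x/\gamma$ and use Asplund's convex function
$$\Psi(x)=\frac1\gamma\sup_{z\in\mathcal S}\Big(x^Tz-\frac{\|z\|^2}2\Big)=\frac{\|x\|^2-\operatorname{dist}(x,\mathcal S)^2}{2\gamma}.$$
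The supremum is attained at $\bar x$, so $\bar x/\gamma\in\partial\Psi(x)$. Thus (H2) holds with $X=(x-\bar x)/\gamma$ and $\ell=1/\gamma$. Take $R=\rho/\gamma$ in the first case and $\kappa=2L/(\alpha\gamma^2)$ in the second. $\square$

**Corollary 3.9 (hidden convexity).** Let $f=H\circ c$ satisfy (H1) and have a minimizer $x^*$. Let $H$ be convex and differentiable, and let $c$ have an $M$-Lipschitz Jacobian $J$ on $\mathbb R^n$. Suppose that on $\Omega$
$$JJ^T\succeq s^2I\quad(s>0),\qquad \|c(x)-c(x^*)\|\le\rho.$$
Then (H2) holds with $\ell=1+3M\rho/s^2$, and
$$f_k-f^*=O\Big(\frac{\ell L\rho^2}{s^2k^2}\Big).$$
If also $f-f^*\ge\frac\alpha2\|c-c(x^*)\|^2$ on $\Omega$ with $\alpha>0$, then Theorem 3.5 applies with $\kappa=\max\{\ell,\,2L/(\alpha s^2)\}$.

**Proof.** On $\Omega$ put $X=J^\dagger(c-c(x^*))$, where $J^\dagger=J^T(JJ^T)^{-1}$. Convexity of $H$ gives
$$X^T\nabla f=(c-c(x^*))^T\nabla H(c)\ge f-f^*.$$
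Also $\|X\|\le\|c-c(x^*)\|/s$, which gives (H3) with $R=\rho/s$, and (H4) in the second case.

Let $x_1,x_2\in\Omega$, $h=\|x_1-x_2\|$ and $J_i=J(x_i)$. If $h\ge2\rho/s$, then $\|X(x_1)-X(x_2)\|\le h$. Otherwise Taylor's formula gives
$$\|J_1^\dagger(c(x_1)-c(x_2))\|\le h+\frac{Mh^2}{2s}\le\Big(1+\frac{M\rho}{s^2}\Big)h.$$
The identity
$$J_1^\dagger-J_2^\dagger=J_1^\dagger(J_2-J_1)J_2^\dagger-(I-J_1^\dagger J_1)(J_2-J_1)^T(J_2J_2^T)^{-1}$$
shows that $\|J_1^\dagger-J_2^\dagger\|\le2Mh/s^2$. Hence $X$ is $\ell$-Lipschitz on $\Omega$. By Kirszbraun's theorem it has an $\ell$-Lipschitz extension $Y$ to $\mathbb R^n$. Take $\Psi=0$. $\square$

For example, consider the curved valley
$$f(v_1,v_2)=\ln\cosh(v_2-\sin v_1)+\tau\ln\cosh v_1,\qquad x_0=(\pi,0),\quad 0<\tau\le0.1.$$
Its only minimizer is the origin, and $f(x_0/2)>f(x_0)$. So it is not quasar-convex for any $\gamma>0$. Corollary 3.9 applies with $c=(v_1,v_2-\sin v_1)$, $\ell=O(1)$ and $\kappa=O(1/\tau)$. The bound on the error halves every $O(\tau^{-1/2})$ iterations.

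## 4. OPTIMALITY

In this section $c$ and $C$ denote positive absolute constants. The hard function is a chain of the type used in [21] and [14], with geometric weights as in [13]. The new step is the construction of a Lipschitz kernel for it.

Fix integers $\nu\ge2$, $b\ge1$ and $T\ge2$. Put $\sigma=b^{-2}$ and $\omega_i=(1-1/(\nu b))^{i-1}$. Give $\mathbb R^T$ the inner product $\langle z,h\rangle=\sum_i\omega_iz_ih_i$. Norms and gradients on $\mathbb R^T$ refer to this product. Define a self-adjoint operator $A$ and a scalar function $P$ by
$$\langle z,Az\rangle=\frac{z_1^2}b+\sum_{i=2}^T\omega_i(z_i-z_{i-1})^2,\qquad P(s)=\int_0^s\frac{t(t-1)^2}{1+t^2}\,dt,$$
and let
$$F(z)=\frac12\langle z,Az\rangle+\sigma\sum_{i=1}^T\omega_iP(z_i).$$

Elementary calculation gives $\|A\|\le5$, $|P''-1|\le2$ and $cs^2\le P(s)\le s^2$. It also gives $sP'(s)\ge0$ for all $s$, and
$$s^2\le5sP'(s)\qquad\text{for }s\notin[1/2,2].\tag{4.1}$$
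Thus $\min F=0$, and $\nabla F(z)=Az+\sigma P'(z)$ is $8$-Lipschitz, where $P'$ acts on each coordinate.

**Lemma 4.1.** There are an absolute constant $C_1$ and a $C_1\nu$-Lipschitz field $X$ on $\mathbb R^T$ such that
$$\langle X,\nabla F\rangle\ge F,\qquad 8\|X\|^2\le C_1\nu b^2F.$$

**Proof.** Put $\Lambda=A+\sigma I$ and
$$G(z)=\Lambda^{-1}\nabla F(z)=z+\sigma\Lambda^{-1}(P'(z)-z).$$
This field is $3$-Lipschitz. Let $\Pi(z)$ be the projection of $G(z)$ onto the ball of radius $\|z\|/\sqrt\nu$ about the origin. Such a projection is $1$-Lipschitz in both the point and the radius, so $\Pi$ is $4$-Lipschitz. We take
$$X(z)=C_0\big(z+\nu\Pi(z)\big),$$
with an absolute constant $C_0$ to be chosen.

The Lipschitz bound is immediate. The size bound follows from $\|X\|\le2C_0\sqrt\nu\|z\|$ and $F\ge c\sigma\|z\|^2$. It remains to prove
$$\langle z+\nu\Pi,\nabla F\rangle\ge cF.\tag{4.2}$$

Let $q=\langle G,\nabla F\rangle$. Since $q\ge\sigma\|G\|^2$, we have
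$$\langle\Pi,\nabla F\rangle\ge\min\{q,\ \sigma\|z\|^2/\nu\}\ge0.\tag{4.3}$$
Moreover,
$$\langle z,\nabla F\rangle\ge\langle z,Az\rangle,\qquad F\le\langle z,Az\rangle+\sigma\|z\|^2.\tag{4.4}$$
Let $j$ be the first index with $z_j\ge1/2$, if there is one. By (4.1),
$$z_i^2\le5z_iP'(z_i)+4\cdot\mathbf 1_{\{i\ge j\}},\tag{4.5}$$
where the indicator is zero if there is no such $j$.

*Case 1: there is no such $j$, or $\|z\|^2\ge8\nu b\,\omega_j$.* Since $\sum_{i\ge j}\omega_i\le\nu b\,\omega_j$, (4.5) gives $\sum_i\omega_iz_iP'(z_i)\ge\|z\|^2/10$. Hence $\langle z,\nabla F\rangle\ge F/10$, and (4.2) follows from (4.3).

*Case 2: $\|z\|^2<8\nu b\,\omega_j$.* Put $B=680$, $\chi_i=(1-1/(Bb))^{\max\{i-j,0\}}$ and $s_i=z_i-z_{i-1}$. Define
$$U=\frac{z_1^2}b+\sum_{i\ge2}\omega_i\chi_is_i^2+\sigma\sum_i\omega_i\chi_iz_iP'(z_i),\qquad V=\sigma\sum_i\omega_i\chi_iz_i^2.$$
For $i\le j$ we have $\chi_i=1$ and $\omega_i\ge\omega_j$. Together with (4.5), this gives
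$$\frac14\le z_j^2=z_1^2+\sum_{i=2}^j(s_i^2+2s_iz_{i-1})\le z_1^2+\sum_{i=2}^j\Big((1+b)s_i^2+\frac{z_{i-1}^2}b\Big)\le\frac{5bU}{\omega_j}.$$
So $U\ge\omega_j/(20b)$. By (4.5) again,
$$V\le5U+4B\omega_j/b\le85BU.$$

Consider the test vector $h_i=\chi_iz_i$. We have
$$h_i-h_{i-1}=\chi_is_i-(\chi_{i-1}-\chi_i)z_{i-1},$$
with $0\le\chi_{i-1}-\chi_i\le\chi_{i-1}/(Bb)$ and $\chi_{i-1}\le2\chi_i$. The Cauchy–Schwarz inequality now yields
$$\langle h,\nabla F\rangle\ge U-\frac{\sqrt{2UV}}B\ge\frac U2,\qquad \langle h,\Lambda h\rangle\le2U+\frac{2V}{B^2}+V\le CU.$$
Therefore
$$q\ge\frac{\langle h,\nabla F\rangle^2}{\langle h,\Lambda h\rangle}\ge\frac{c\,\omega_j}b\ge\frac{c\,\sigma\|z\|^2}{8\nu}.$$
Together with (4.3) and (4.4), this proves (4.2). $\square$

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge\ell\ge C$, let $L,\delta_0>0$, and let $N,Q\ge0$ be integers. Let $n$ be sufficiently large in terms of $N,Q,\ell,\kappa$. Consider any deterministic method on $\mathbb R^n$ that starts at $x_0$, evaluates at most $N$ gradients and $Q$ function values, and returns a point $\hat x$.

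Then some $f$ satisfies (H1), (H2) with $\Psi=0$, (H4) and $f(x_0)-f^*=\delta_0$, while
$$f(\hat x)-f^*\ge c\,\delta_0\exp\Big(-\frac{CN}{\sqrt{\ell\kappa}}\Big).$$

**Proof.** Take
$$\nu=\lfloor\ell/C_1\rfloor,\qquad b=\lfloor\sqrt{\kappa/\ell}\rfloor,\qquad T=N+\nu b,\qquad n\ge T+N+Q+1.$$
Let $\mathbf 1=(1,\dots,1)$, $\alpha=\delta_0/F(\mathbf 1)$ and $\lambda=\sqrt{8\alpha/L}$. For orthonormal vectors $v_1,\dots,v_T\in\mathbb R^n$, define
$$f(x)=\alpha F(z(x)),\qquad z_i(x)=1+\frac{v_i^T(x-x_0)}{\lambda\sqrt{\omega_i}}.$$
This function has an $L$-Lipschitz gradient, minimum zero and initial value $\delta_0$. By Lemma 4.1, the field $\lambda\sum_i\sqrt{\omega_i}\,X_i(z(x))v_i$ satisfies (H2) and (H4), because $C_1\nu\le\ell$ and $C_1\nu b^2\le\kappa$.

We choose the $v_i$ during the run, by the usual resisting oracle argument. Each new $v_i$ is orthogonal to its predecessors and to $x-x_0$ for every point $x$ queried so far.

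Suppose that $v_1,\dots,v_k$ have been chosen. At the next query, $z_i=1$ for $i>k$, so the function value is already determined. Since $P'(1)=0$, the partial derivatives of $F$ with index at least $k+2$ vanish there. A gradient query can thus be answered after choosing only $v_{k+1}$.

At the end, at most $N$ vectors have been chosen. Choose the others orthogonal to $\hat x-x_0$ as well. Then $z_i(\hat x)=1$ for $i>N$, and
$$F(z(\hat x))\ge\sigma P(1)\sum_{i=N+1}^{N+\nu b}\omega_i\ge\frac{P(1)\nu}{4b}\,4^{-N/(\nu b)}.$$
Since $F(\mathbf 1)\le2\nu/b$ and $\nu b\ge c\sqrt{\ell\kappa}$, the theorem follows. $\square$

For $\varepsilon\le c^2\delta_0$, Theorem 4.2 shows that $\Omega(\sqrt{\ell\kappa}\log(\delta_0/\varepsilon))$ gradients are necessary. This matches Theorem 3.5.

For Theorem 3.6, take $\delta_0=3\varepsilon/c$ and $\kappa=LR^2/(2\delta_0)$. Then (H4) implies (H3), and $\kappa\ge\ell$ whenever $\varepsilon\le cLR^2/(6\ell)$. In this range $\Omega(\sqrt{\ell LR^2/\varepsilon})$ gradients are necessary.

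## 5. CONCLUSIONS

The slack of the Gu–Mo average can serve as a radius for the inertial part of a step, and the memory of the average then controls the damping. For smooth functions with a kernel satisfying (H2) and either (H3) or (H4), the resulting method is accelerated. Its gradient count is optimal in the ranges stated in Section 4, and the kernel never has to be known.

The method requires $L$ and uses a scalar model Hessian. On non-convex functions, its bound on function values exceeds its bound on gradients by a logarithmic factor. We have not determined whether that factor is necessary, or whether general quasi-Newton models can be used without losing the rates.

## REFERENCES

1. The source paper, on a non-monotone self-adaptive trust region method for unconstrained optimization (Algorithm 2.1 and Theorem 3.7 there).
2. A. Sartenaer, Automatic determination of an initial trust region in nonlinear programming, *SIAM J. Sci. Comput.* 18 (1997).
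3. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).
4. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004).
5. N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, *Comput. Math. Appl.* 55 (2008).
6. G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072.
7. H. Li, Z. Lin, Accelerated proximal gradient methods for nonconvex programming, *NeurIPS* (2015).
8. F. Donnini, M. Lapucci, P. Mansueto, Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches, arXiv:2505.19705.
9. Y. Jiang, C. Zhang, B. Jiang, Y. Ye, Accelerating trust-region methods: an attempt to balance global and local efficiency, arXiv:2511.00680.
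10. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964).
11. M. A. Hanson, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80 (1981).
12. Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983).
13. P. Yue, C. Fang, Z. Lin, On the lower bound of minimizing Polyak–Łojasiewicz functions, *COLT* (2023).
14. O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *COLT* (2020).
15. J.-K. Wang, A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, *ICLR* (2023).
16. C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma, Aiming towards the minimizers: fast convergence of SGD for overparametrized problems, *NeurIPS* (2023).
17. K. Gupta, S. Wojtowytsch, Nesterov acceleration in benignly non-convex landscapes, *ICLR* (2025).
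18. S. Kassing, S. Weissmann, Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality, arXiv:2410.16849.
19. I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
20. Yu. Nesterov, B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006).
21. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: first-order methods, *Math. Program.* 185 (2021).
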